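\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.75in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\LNE}{\Lambda_{\mathrm{NE}}}
\newcommand{\LSPE}{\Lambda_{\mathrm{SPE}}}

\title{A Folk Theorem with State Costs for Three or More Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two players implement their strategies by deterministic finite automata and pay for each state, most folk theorem payoffs can be lost however small the cost. We show that this collapse is a two-player phenomenon. Consider a finite game with $N\ge3$ players, each with at least two actions, whose set of feasible payoffs above the pure minmax levels has nonempty interior. Under long-run average payoffs, every point of a dense subset of this set is a pure equilibrium payoff for all sufficiently small state costs, and under lexicographic preferences. This holds even for semi-perfect equilibrium, where machines may be replaced at any date. Thus three players in a linear public goods game can all cooperate with frequency arbitrarily close to one, while semi-perfect equilibrium excludes mutual cooperation from the two-player Prisoner's Dilemma. We also find the order of the cost threshold. For almost every such game, and uniformly over outcome frequencies bounded away from zero and from the incentive constraints, the largest cost up to which an equilibrium with frequencies of common denominator $\ell$ can persist is of order $\ell^{-1/(N-1)}$.
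\end{abstract}

\section{Introduction and Motivation}

The folk theorem rests on threats that are never carried out. A player who pays for every state of an automaton will not keep states whose only purpose is to threaten. For two players the consequences are severe. In the Prisoner's Dilemma, any positive cost confines Nash equilibrium payoffs to two line segments \citep{abreu1988structure}. If machines can also be replaced during play, mutual cooperation disappears from the eventual cycle \citep{rubinstein1986finite}. \citet{muhammad2026} recently asked how large a cost the remaining behaviours can bear, and found the exact threshold for mutual cooperation in Nash equilibrium.

We ask which payoffs survive, and up to what cost, when there are more than two players. At first sight matters can only get worse. Each player must watch several opponents and may need a different punishment for each of them. Yet every state must still be indispensable on the equilibrium path.

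The answer is that the folk theorem returns. Under the usual full-dimensionality condition, the semi-perfect equilibrium payoffs that survive a positive cost are dense in the feasible and individually rational set. The machines are deterministic, and there is no mixing, communication or correlating device. We also determine the order of the threshold of an individual payoff in generic games, away from the boundary. It is $\ell^{-1/(N-1)}$, where $\ell$ is the common denominator of the outcome frequencies.

The equilibria contain a \emph{roll call}, a stretch of play that no smaller machine can perform. Each machine passes through its punishment states during the roll call, so it cannot drop them. A machine displaying such a state does not know that it is in the roll call, and it may react wrongly to a deviation. The players therefore take turns. With three players there is always someone who is neither deviating nor displaying, and this witness raises an alarm. Semi-perfection requires the roll call to recur, which threatens to distort the payoffs. Here the third player helps again: machines with $n$ states can jointly count to order $n^{N-1}$ while checking one another. A roll call of length $O(n)$ then occupies a vanishing share of time.

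\section{Related Work}

Without complexity costs, repetition sustains a large set of payoffs \citep{friedman1971non,fudenberg1986}. We borrow the dimension condition of the latter paper. \citet{neyman1985bounded} and \citet{benporath1993} study automata whose size is bounded exogenously, so that unused states are free. \citet{rubinstein1986finite} makes states costly and introduces semi-perfect equilibrium. \citet{abreu1988structure} show that two equilibrium machines have equal sizes and that their actions in the cycle correspond one-to-one. Equality of sizes is known to fail with three players \citep[Chapter~9]{osborne1994}, but we know of no earlier description of the equilibrium payoffs in that case. Our model is the $N$-player version of the one in \citet{muhammad2026}, and our thresholds follow their question.

Earlier folk theorems with costly states change the strategies or restrict the payoffs. \citet{neme1992} admit strategies of infinite complexity. \citet{cooper1996evo} and \citet{veelen2019} treat symmetric payoffs of the two-player Prisoner's Dilemma under evolutionary stability. The closest result is due to \citet{hernandez2016}, who prove a two-player folk theorem with vanishing linear costs by mixing over automata. Mixing conceals which states are used twice. In Section~2.6.4 of their preprint they identify an obstacle to treating more players: a machine must be able to punish each opponent while using all its states on the path. We construct such machines, with nothing concealed.

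Two of our tools have precedents. Forcing a machine's size through a long coordinated phase, and reusing its states for other play, appears in \citet{neyman1998} and \citet{hernandez2016}; see also \citet{papadimitriou1994}. Recovering the current phase from a signal in recent play is a device of the bounded-recall folk theorems of \citet{mailath2011} and \citet{barlo2016}. We count only states. Charging for transitions as well is far more restrictive \citep{bankssundaram1990}.

\section{Model and Equilibrium Concepts}

Throughout, $G$ is a finite game with $N\ge3$ players. Player $i$ has an action set $A_i$ with $|A_i|\ge2$ and a payoff function $u_i:A\to[0,1]$, where $A=\prod_iA_i$. The range $[0,1]$ is a normalization. The game is repeated forever, and all actions are observed.

A machine for player $i$ is $M_i=\langle Q_i,q_i^0,\sigma_i,\mu_i\rangle$, with finite state set $Q_i$, initial state $q_i^0$, output function $\sigma_i:Q_i\to A_i$ and transition function $\mu_i:Q_i\times A_{-i}\to Q_i$. Its size is $|M_i|=|Q_i|$. Since a state determines its own output, we may describe transitions in terms of the whole action profile. A profile $M$ of machines generates an eventually periodic play, whose mean payoff is $\pi(M)$. At cost $\lambda\ge0$, utility is $U_i(M)=\pi_i(M)-\lambda|M_i|$.

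\begin{definition}
The profile $M$ is a Nash equilibrium (NE) if $U_i(M)\ge U_i(M_i',M_{-i})$ for every player $i$ and machine $M_i'$. It is a semi-perfect equilibrium (SPE) if, at every date of its play, the same machines restarted from their current states form an NE.
\end{definition}

\begin{definition}
A profile survives cost $\lambda$ as an NE if it is an NE at every cost in $[0,\lambda]$. The threshold $\LNE(v)$ is the supremum of the costs survived as an NE by profiles with payoff $v$, and is zero if there are none. The threshold $\LSPE(v)\le\LNE(v)$ is defined in the same way for SPE.
\end{definition}

A profile that survives a positive cost is also a \emph{lexicographic} equilibrium: no machine earns more, and no smaller machine earns as much. For two players, an equilibrium at cost $\lambda$ is automatically one at all lower costs, because each machine maximizes the game payoff \citep[Lemma~2]{muhammad2026}. Our definition therefore extends the two-player notion of threshold.

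Let
\[
F=\operatorname{conv}u(A),\qquad m_i=\min_{a_{-i}}\max_{a_i}u_i(a_i,a_{-i}),\qquad V^*=\{v\in F:v_i\ge m_i\text{ for all }i\}.
\]
For a distribution $\alpha$ on $A$, write $u(\alpha)=\sum_a\alpha_au(a)$. If $\alpha$ is rational, $\ell(\alpha)$ is the least common denominator of its entries. Every profile of machines has payoff $u(\alpha)$ for some rational $\alpha$.

\begin{definition}
For $\eta>0$, a payoff $v\in F$ is $\eta$-enforceable if there is $w\in F$ with $v_i\ge\max\{m_i,w_i\}+\eta$ for all $i$. It is enforceable if this holds for some $\eta>0$.
\end{definition}

Every interior point of $V^*\subset\mathbb R^N$ is enforceable.

\section{Threshold Results}

\subsection{The folk theorem and the order of the thresholds}

\begin{theorem}[Folk theorem with state costs]\label{thm:folk}
Let $\alpha$ be rational and let $v=u(\alpha)$ be enforceable.
\begin{enumerate}
\item[(i)] $\LNE(v)>0$.
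\item[(ii)] If $\alpha_a>0$ for all $a\in A$, then $\LSPE(v)>0$.
\end{enumerate}
Consequently, if $V^*$ has nonempty interior, the set of lexicographic NE payoffs and the set of lexicographic SPE payoffs both have closure $V^*$.
\end{theorem}

\begin{theorem}[Order of the thresholds]\label{thm:rate}
For every $\eta>0$ there is $c=c(G,\eta)>0$ with the following property. If $\alpha$ is rational, $\alpha_a\ge\eta$ for all $a$, and $v=u(\alpha)$ is $\eta$-enforceable, then
\[
\LSPE(v)\ge c\,\ell(\alpha)^{-1/(N-1)}.
\]
If moreover the numbers $u_1(a)$, $a\in A$, are linearly independent over $\mathbb Q$, as they are for almost every game, then
\[
\LNE(v)\le2\,\ell(\alpha)^{-1/(N-1)}.
\]
\end{theorem}

Under these hypotheses, allowing replacement during play lowers the threshold by at most a constant factor.

\begin{corollary}[Vanishing costs]\label{cor:limit}
Suppose that $V^*$ has nonempty interior and that each player $i$ has an action guaranteeing $m_i$. As $\lambda\downarrow0$, the sets of NE payoffs and of SPE payoffs at cost $\lambda$ both converge to $V^*$ in Hausdorff distance.
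\end{corollary}

Consider, for example, the linear public goods game, an $N$-player Prisoner's Dilemma. Before normalization, each cooperator pays $1$ and gives $r/N$ to every player, where $1<r<N$. Defection guarantees the minmax payoff $0$. The set $F$ is an invertible linear image of a cube, and full cooperation pays everyone $r-1>0$, so $V^*$ has nonempty interior. Full cooperation uniquely maximizes total payoff. By Corollary~\ref{cor:limit}, the frequency with which all players cooperate in an SPE can tend to one as $\lambda\downarrow0$.

We first build a punishment and an alarm that triggers it. We then add roll calls and a shared counter. Section~\ref{sec:proofs} assembles the proofs.

\subsection{Punishing from arbitrary states}

Label two actions of each player $0$ and $1$. An action, profile or state is \emph{binary} if it plays only these actions. The \emph{unison} profiles are $\zero=(0,\dots,0)$ and $\one=(1,\dots,1)$. Put
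\[
e=(1,0,\dots,0),\qquad e'=(0,1,0,\dots,0).
\]
Let $\rho_i\in A_{-i}$ be the input in which $i$'s lowest-numbered opponent plays $0$ and all other opponents play $1$. Since $N\ge3$, a profile containing $\rho_i$ is never unison. Also $e_{-i}\ne\rho_i$ for every $i$. A machine is \emph{tame} if a unison profile always leads it to a binary state.

Fix an $\eta$-enforceable $v$, with $w$ as in the definition. When we consider deviations by a player $j$, we let $j$ play an arbitrary sequence of actions. The other players follow their machines and are called \emph{honest}.

\begin{definition}
An infinite play is $H$-punishing for $j$ if
\begin{enumerate}
\item[(a)] for every $t$, the total payoff of $j$ in the first $t$ periods is at most $(v_j-\eta/2)t+H$;
\item[(b)] any $H$ consecutive periods contain a non-unison profile, and contain two different actions of each player $i\ne j$.
\end{enumerate}
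\end{definition}

Prefixing $h$ arbitrary periods to such a play gives an $(H+h)$-punishing play.

\begin{lemma}[Punishment machines]\label{lem:punish}
There are tame machines $P_1,\dots,P_N$ with binary initial states, and a number $H_0$, with the following property. For every $j$, whatever states the honest players start from and whatever $j$ does, the play is $H_0$-punishing for $j$. The sizes of the machines and $H_0$ depend only on $G$ and $\eta$.
\end{lemma}

\begin{proof}
Write $w=u(\beta)$, and let $W$ be the concatenation over $a\in A$ of the words $e\,a^{\lfloor k\beta_a\rfloor}$. For a large $k$ depending only on $G$ and $\eta$, each player $j$ has mean payoff at most $w_j+\eta/4$ in $W$. Put $x_j=v_j-3\eta/4\ge m_j\ge0$. A prefix of $W^\infty$ of length $t$ pays $j$ at most $x_jt+|W|$. In $W^\infty$, every unison profile is followed by a binary profile. Since $|W|\le k+|A|$, we can fix an integer $K\ge2$, depending only on $G$ and $\eta$, with $(|W|+7)/K\le\eta/4$.

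\emph{Construction.} All the machines have the same states $(r,\tau,\varphi)$. Here $0\le r\le K$, $0\le\tau\le K^2$, and the flag $\varphi$ is $\mathrm{none}$, $\mathrm{wait}_j$ or $\mathrm{punish}_j$ for some $j$. We require $\varphi=\mathrm{none}$ when $\tau<3$ or $\tau=K^2$. The initial state is $(0,0,\mathrm{none})$. Each state prescribes a profile, of which $P_i$ plays coordinate $i$:
\[
\begin{array}{l|l}
\tau=0,1,2 & e,\ e',\ \one\text{ respectively}\\
3\le\tau<K^2,\ \varphi=\mathrm{none} & \text{letter number }\tau-2\text{ of }W^\infty\\
\varphi=\mathrm{wait}_j & j\text{ plays }0\text{ and the others play }\rho_j\\
\varphi=\mathrm{punish}_j & j\text{ plays }0\text{ and the others play a fixed profile holding }j\text{ to }m_j\\
\tau=K^2 & \one\text{ if }r<K,\text{ and }\zero\text{ if }r=K.
\end{array}
\]
The \emph{signal} of a period is $1$ if at least two of players $1,2,3$ play action $1$, and is $0$ otherwise. If $r=K$ and the signal is $0$, the machine \emph{resets} to its initial state. Otherwise $r$ becomes $\min\{r+1,K\}$ on signal $1$ and $0$ on signal $0$, and $\tau$ becomes $\min\{\tau+1,K^2\}$.

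Without a reset, the flag is updated as follows. In a period with $3\le\tau<K^2$, the flag $\mathrm{none}$ becomes $\mathrm{wait}_j$ if $j$ is the lowest-numbered player whose action differs from the prescribed one. The flag $\mathrm{wait}_j$ becomes $\mathrm{punish}_j$ after a non-unison profile. In all other cases the flag is unchanged, except that it is erased when $\tau$ reaches $K^2$.

These machines are tame. After a unison profile, a state with flag $\mathrm{punish}_j$ is followed by one with the same output or a binary output. Every other state is followed by one prescribing a binary profile.

\emph{Synchronization.} After $K$ periods all honest players hold the same $r$, and from then on they reset simultaneously. After $K^2$ more periods, either they have reset or they all have $\tau=K^2$ and no flag. In both cases their states agree, and they agree forever after.

While $\tau=K^2$, the honest players all play the same action. They include at least two of players $1,2,3$, so they determine the signal and force a reset within $K+1$ periods. After a bounded initial stretch, the resets therefore divide the play into segments of length between $K+1$ and $K^2+K+1$.

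In the first three periods of a segment, each honest player plays both $0$ and $1$. The first period is non-unison if $j\ne1$, and the second is non-unison if $j=1$. This gives (b).

\emph{Payoffs.} The first $K^2$ periods of a segment form an initial part of the following sequence: three opening periods, a prefix of $W^\infty$, a period in which $j$ departs from $W^\infty$, one waiting period, and periods paying $j$ at most $m_j$. A segment of length $t$ thus pays $j$ at most $x_jt+|W|+5$, plus at most $K+1$ if $t>K^2$. Its mean is at most
\[
x_j+\frac{|W|+5}{K}+\frac{K+1}{K^2}\le v_j-\frac\eta2.
\]
The initial stretch and an unfinished segment have bounded length. This gives (a).
\end{proof}

\subsection{Schedules and alarms}

A schedule describes the play we wish to sustain and detects departures from it. It need not provide any incentives.

\begin{definition}
A $g$-schedule is a profile of tame machines, each with a distinguished state $\bot_i$ that has output $0$ and unspecified transitions, such that:
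\begin{enumerate}
\item[(S1)] The play avoids the states $\bot_i$. It is either an infinite word $\Pi$, or $\Pi\,\zero^\infty$ with $\Pi$ finite and ending in $e$. Any $g$ consecutive profiles of $\Pi$ include $e$.
\item[(S2)] When a single player first departs from the play, every other player $i$ moves to $\bot_i$.
\item[(S3)] From any state, if some opponent of $i$ alternates between $0$ and $1$ for $g$ periods, then machine $i$ enters $\bot_i$ by the end of these periods.
\end{enumerate}
We call the schedule infinite or finite according to the case in (S1).
\end{definition}

The next proposition is the core of the paper. It turns any schedule into a profile in which deviations are punished and no state can be saved.

\begin{proposition}[Making every state indispensable]\label{prop:compile}
Consider a $g$-schedule whose machines have at most $n$ states. There are machines $M_1,\dots,M_N$ and a finite word $Z$ of profiles with the following properties, where $C$ depends only on $G,\eta,g$.
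\begin{enumerate}
\item[(i)] The play of $M$ is $Z\Pi$ if the schedule is infinite, and $(Z\Pi)^\infty$ if it is finite.
\item[(ii)] If a single player $j$ departs from this play, the play after the first departure is $C$-punishing for $j$.
\item[(iii)] Any machine that performs $j$'s part of $Z$, when the others perform theirs, has at least $|M_j|$ states.
\item[(iv)] $|M_i|\le Cn$ and $|Z|\le Cn$. The number of occurrences of each profile in $Z$ depends only on $G,\eta,g,n$.
\end{enumerate}
\end{proposition}

We build $M$ in three steps. The first two produce profiles with the following property.

\begin{definition}
A profile of tame machines, each with a designated alarm state, is $H$-guarded if the following hold for every $j$, whatever $j$ does.
\begin{enumerate}
\item[(G1)] If $j$ departs from the play, the play after the first departure is $H$-punishing for $j$.
\item[(G2)] If the honest players start in arbitrary states, at least one of them in its alarm state, the play is $H$-punishing for $j$.
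\end{enumerate}
\end{definition}

A \emph{siren} of length $h$ is a path of $h$ states with outputs $0,1,0,1,\dots$, traversed regardless of the input.

\begin{lemma}[One witness suffices]\label{lem:alarm}
Every $g$-schedule extends to an $H$-guarded profile $B$ with the same play and with alarm states $\bot_i$. The integer $H\ge g$ and the number of added states depend only on $G,\eta,g$.
\end{lemma}

\begin{proof}
Make $\bot_i$ the first state of a siren of length $g$ leading to the initial state of $P_i$. The resulting machines are tame. Suppose that one honest player starts in its alarm state. By (S3), every honest player starting in a schedule state enters its own siren within $g$ periods. After $2g$ periods all honest players are in their punishment machines, which they never leave. Lemma~\ref{lem:punish} gives (G2) with $H=H_0+2g$. Then (S2) gives (G1).
\end{proof}

\subsection{Roll calls}

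We use the following operation twice. Take a machine, a set $Q^\circ$ of its states, and for each $q\in Q^\circ$ an input called its \emph{cue}. Suppose that the successor $f(q)$ of $q$ under its cue always lies in $Q^\circ$. To \emph{unroll} the machine with parameter $H$, replace each $q\in Q^\circ$ by a \emph{chain} of states
\[
(q,0),(q,1),\dots,(q,3H).
\]
The state $(q,h)$ \emph{represents} $f^h(q)$ and has the same output and cue. The outputs along a chain form its \emph{word}. The states $(q,0)$ and the states outside $Q^\circ$ are called \emph{fresh}, and are identified with the original states.

On its cue, $(q,h)$ moves to $(q,h+1)$ if $h<3H$. The cue transition of $(q,3H)$ is left \emph{free}, to be specified later. Every other transition leads to the fresh state to which the original machine would move from the represented state.

An unrolled machine behaves like the original until it uses a free transition. By induction on the period, this has the following consequence.
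\begin{quote}
$(\ast)$ Fix $j$'s actions, and start the honest unrolled machines in fresh states or in states $(q,1)$. Suppose that the original machines, started in the represented states, generate a play in which no honest player receives $3H$ consecutive cues. Then the unrolled machines generate the same play.
\end{quote}

Lower bounds on size will come from a standard counting argument \citep[cf.][]{neyman1998}.

\begin{lemma}[Counting states]\label{lem:count}
Suppose that a machine outputs $y_1\cdots y_L$ while its input in each of these periods is a fixed function of its current output. If a block $y_p\cdots y_{p'}$ has no occurrence starting before position $p$, then the machine's states in the first $p$ periods are distinct.
\end{lemma}

\begin{proof}
If the states at times $s<t\le p$ agree, then $y_{s+k}=y_{t+k}$ for $0\le k\le L-t$. The block then also occurs at position $p-(t-s)$.
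\end{proof}

The first roll call accounts for the non-binary states. Each player in turn recites a word while the others hold their actions fixed.

\begin{lemma}[Individual roll calls]\label{lem:solo}
Let $B$ and $H$ be given by Lemma~\ref{lem:alarm}, and suppose $|B_i|\le n_0$ for all $i$. There is a $(4H+4)$-guarded profile $B'$ whose play is a finite word $\Sigma$ followed by the play of $B$, such that:
\begin{enumerate}
\item[(i)] $\Sigma$ contains no unison profile, and its first profile is binary.
\item[(ii)] $|B_i'|=|\Sigma|+3H+4=O(Hn_0)$, and the number of occurrences of each profile in $\Sigma$ depends only on $G,H,n_0$.
\item[(iii)] Any machine performing $i$'s part of $\Sigma$ has at least as many non-binary states as $B_i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Unroll all states of $B_i$ with parameter $H$ and cue $\rho_i$. List the words of all its chains, placing $00$ before each word and after the last. The result has length at most $E-2$, where $E=(3H+7)n_0$. For each action $x\ne0$, append a run of $x$ that brings its number of occurrences to $E$. Finally append a run of zeros that brings their number to $2E$. Call this word $R_i$. Let $\Sigma_i$ be the word of profiles in which $i$ plays $R_i$ and the others always play $\rho_i$. Put $\Sigma=\Sigma_1\cdots\Sigma_N$.

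The machine $B_i'$ has one state for each position of $\Sigma$, with the corresponding output, and starts at the first. At the positions of its own chain words these are the chain states. At all other positions they are new states, called \emph{fillers}. When the profile written at its position is played, each state moves to the next position. This agrees with the transitions inside chains and specifies the free ones. From the last position the machine moves to the fresh initial state of $B_i$. On any other profile, a filler moves to the fresh state $\bot_i$.

Finally add a siren of length $3H+4$ leading to the fresh state $\bot_i$. Its first state $\bot_i'$ is the alarm state of $B_i'$.

The machines are tame, because a unison profile is never a cue and never occurs in $\Sigma$. By (S1), the play of $B$ never gives a player $H$ consecutive cues. Hence $B'$ has the stated play. Claims (i) and (ii) are immediate. The final run of zeros in $R_i$ is longer than every earlier run of zeros. By Lemma~\ref{lem:count}, a machine performing $R_i$ against $\rho_i$ uses distinct states for all non-binary letters of $R_i$. The machine $B_i'$ has exactly one non-binary state for each such letter, which proves (iii).

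\emph{Proof of (G1).} Every honest player has an honest opponent. By condition (b), an $H$-punishing play therefore never gives an honest player $H$ consecutive cues.

Suppose that $j$ first departs after $\Sigma$. In the corresponding play of $B$, the part after the departure is $H$-punishing, so every run of cues has length at most $2H-1$. Now $(\ast)$ applies.

Suppose instead that $j$ first departs during $\Sigma_i$. Each player other than $i$ and $j$ is in a filler and moves to the fresh alarm state of $B$. There is at least one such player. If $i\ne j$, then $i$ receives an input other than $\rho_i$ and also moves to a fresh state. Property (G2) of $B$ and $(\ast)$ show that the subsequent play is $H$-punishing.

\emph{Proof of (G2).} Let an honest player $k$ start in $\bot_k'$. This player alternates for $3H+4$ periods and then is in the fresh state $\bot_k$. In $\Sigma$, player $k$'s actions consist of constant runs of length at least two and of chain words, no two of which are adjacent. Thus $k$ never alternates for more than $3H+3$ consecutive positions of $\Sigma$.

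Let $i\ne k$ be honest. If $i$ starts at a position of $\Sigma$, then within $3H+4$ periods it either completes $\Sigma$ or sees a profile other than the one written at its position. In both cases it moves to a fresh state. If it starts in the new siren, it also reaches a fresh state within this time. While $k$ alternates, $i$ never receives two consecutive cues. After $3H+4$ periods, every honest player is therefore in a state $(q,h)$ with $h\le1$. By (G2) for $B$ and $(\ast)$, the rest of the play is $H$-punishing.
\end{proof}

The second roll call accounts for all binary states, including those just added. It is played in unison.

\begin{proof}[Proof of Proposition~\ref{prop:compile}]
Apply Lemmas~\ref{lem:alarm} and~\ref{lem:solo}, with $n_0$ equal to $n$ plus the number of states added in Lemma~\ref{lem:alarm}. Put $H'=4H+4$, and let $n'$ be the common size of the machines $B_i'$. Unroll the binary states of $B_i'$ with parameter $H'$. The cue of a state with output $b$ is that all opponents play $b$. Tameness ensures that this is a valid unrolling, and all chain words are binary.

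\emph{The word.} Let $s_i$ be the initial state of $B_i'$, a binary filler. If the schedule is finite, let $z_i$ be the state of $B_i'$ just after $\Sigma\Pi$. It is not a filler of $B_i'$, so $z_i\ne s_i$. The play of $B'$ continues with $\zero^\infty$, so the chain of $z_i$ has the word $X_0=0^{3H'+1}$ for every $i$. If the schedule is infinite, there is no $z_i$ and we let $X_0$ be empty.

For $1\le i\le N$, let $X_i$ be the concatenation of the words of all remaining chains of player $i$, beginning with the chain of $s_i$. Put $E'=(3H'+1)Nn'$. Choose a binary word $X_{N+1}$ such that $X_0X_1\cdots X_{N+1}$ has exactly $E'$ zeros and $E'$ ones. Define
\[
Y=X_0\;(0\,1^{E'}0\,X_1)\;(0\,1^{E'}0\,X_2)\cdots(0\,1^{E'}0\,X_N)\;X_{N+1}\;0\,1^{E'+1}0.
\]
Let $p$ be the position at which the final run $1^{E'+1}$ starts. All earlier runs of ones are shorter, and the part of $Y$ after position $p$ is $1^{E'}0$. We read $Y$ as a word of unison profiles and put $Z=Y\Sigma$.

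\emph{The machines.} The machine $M_i$ has the non-binary states of $B_i'$ and one binary state for each of the first $p$ positions of $Y$. It starts at position $1$. At the positions of $X_0$ and $X_i$ the states are its chain states. At the other positions they are new fillers with the corresponding output. On a unison profile, each position before $p$ moves to the next. Position $p$ moves back to the start of the displayed block $1^{E'}0$ that precedes $X_i$. This specifies all free transitions. On a non-unison profile, a new filler moves to the fresh state $\bot_i'$. Claim (iv) is immediate from the construction.

\emph{The play.} All players pass through the first $p$ positions together. Each then jumps to its own copy of $1^{E'}0$, and together they complete $Y$. Every player $i$ is now at the first position of $X_i$, which is the fresh state $s_i$. The word $\Sigma\Pi$ has no $H'$ consecutive unison profiles, so the machines go on to play it. If $\Pi$ is finite, it ends in the non-unison profile $e$. Each player then moves to the fresh state $z_i$, which is position $1$. This proves (i).

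\emph{Departures.} Suppose that $j$ first departs during $\Sigma\Pi$. By (G1) for $B'$, the corresponding play of $B'$ is $H'$-punishing afterwards. It has at most $2H'-1$ consecutive unison profiles, so $(\ast)$ applies.

A departure during $Y$ creates a non-unison profile, and every honest player moves to a fresh state. If it occurs in $X_0$, these are the states that $B'$ reaches after the same departure from its final stretch $\zero^\infty$. We apply (G1) and $(\ast)$. At any later point of $Y$, at most one player is in a chain state, and all the others are in new fillers. There are at least two honest players, so one of them moves to the fresh alarm state of $B'$. We apply (G2) and $(\ast)$. This proves (ii).

\emph{Minimality.} By Lemma~\ref{lem:count}, a machine performing $j$'s part of $Y$ has at least $p$ binary states. By Lemma~\ref{lem:solo}(iii), a machine performing $j$'s part of $\Sigma$ has at least as many non-binary states as $B_j'$. These two numbers add up to $|M_j|$, which proves (iii).
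\end{proof}

\subsection{A counter shared among the players}

The word $Z$ is longer than the machines are large. To make its effect on payoffs small, we need schedules that run for much longer than their number of states. We store a counter in a parity-check code, so that each player holds one bit of each digit.

\begin{lemma}[Long schedules from small machines]\label{lem:counter}
For every $\theta\in(0,1)$ there are $g$ and $C_1$, depending only on $G$ and $\theta$, with the following property. Let $(k_a)_{a\in A}$ be integers with sum $k\ge C_1$ and with $k_a\ge\theta k$ for all $a$. Then there is a finite $g$-schedule, with at most $C_1k^{1/(N-1)}$ states per machine, whose word $\Pi$ contains each $a$ exactly $k_a$ times.
\end{lemma}

\begin{proof}
Let $D=2^{N-1}\ge4$. Identify the digits $0,\dots,D-1$ with the binary profiles that contain an even number of ones. Let $d$ be least with $D^d\ge k$, so that $2^d\le2k^{1/(N-1)}$. The players hold a $d$-digit number in base $D$, with player $i$ storing coordinate $i$ of each digit.

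To \emph{read} a digit, all players play their stored coordinates in one period. Everyone then knows the digit. A departure by one player produces a profile that is non-binary or has an odd number of ones. On such a profile, machine $i$ moves to $\bot_i$. In all other periods a specific profile is prescribed, and any other profile sends machine $i$ to $\bot_i$.

\emph{Stages.} Put $\kappa=\lceil12/\theta\rceil$. For each $a\in A$ in turn there is a stage with $t_a$ iterations, where $1\le t_a\le D^d$ is chosen below. The counter starts at $t_a-1$. An iteration begins with $e\,e\,a^\kappa$ and then decrements the counter as follows. For $r=0,1,\dots$, the players play $e\,e$ and read digit $r$. If it is nonzero, they lower it by one and the iteration ends. If it is zero, they replace it by $D-1$ and proceed to digit $r+1$. The stage ends when all $d$ digits have been read as zero.

While digit $r$ is being handled, all lower digits equal $D-1$ and need not be stored. A stage therefore requires at most
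\[
(\kappa+2)2^d+3\sum_{r<d}2^{d-r}\le(\kappa+8)2^d
\]
states per player.

\emph{The ending.} Put $J=|A|(3Dd+\kappa+6)$. After the stages, for each $a$, the players play $r_a$ copies of $e\,e\,a$ and $2J-r_a$ copies of $e\,e$, where $0\le r_a\le2J$ is chosen below. One last $e$ completes $\Pi$. The machines then stay in a state prescribing $\zero$. The ending uses $O(d)$ states, so the total is $O(2^d)$.

These machines form a $g$-schedule with $g=\kappa+3$. Conditions (S1) and (S2) are clear. A unison profile leads to $\bot_i$, or to a state prescribing that same profile or $e$, so the machines are tame. From any state, within $\kappa+1$ periods a machine reaches $\bot_i$, the start of a block $e\,e$, or its final state. In the last two cases it expects the same profile twice, which an alternating opponent cannot supply. This gives (S3).

\emph{The counts.} Write $[a]\in\mathbb R^A$ for the unit vector of $a$, and $|x|$ for the sum of the coordinates of $x$. In a stage with $t$ iterations, the counter takes each value $s\in\{0,\dots,t-1\}$ once. Digit $r$ is read with value $b$ exactly when $s\equiv bD^r\pmod{D^{r+1}}$. The number of such $s$ is within one of $t/D^{r+1}$. Hence the stage for $a$ has count vector $t_a(\kappa[a]+z)$, up to an error of at most $3Dd$ in each coordinate, where
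\[
z=2[e]+\sum_{r<d}D^{-r-1}\sum_{b=0}^{D-1}\bigl(2[e]+[b]\bigr),\qquad |z|\le6.
\]
Define
\[
y=\sum_a(k_a-J)[a]-(4J|A|+1)[e],\qquad
t_a^*=\frac1\kappa\Bigl(y_a-\frac{z_a|y|}{\kappa+|z|}\Bigr).
\]
Then $\sum_at_a^*=|y|/(\kappa+|z|)$, and so $\sum_at_a^*(\kappa[a]+z)=y$. We have $y_a\ge\theta k-O(\log k)$ and $z_a|y|/(\kappa+|z|)\le6k/\kappa\le\theta k/2$. Thus $1\le t_a^*\le k$ once $k$ is large.

Take $t_a=\lfloor t_a^*\rfloor$. The total count vector $x$ of the stages then differs from $y$ by at most $J$ in each coordinate. The integers $r_a=J+y_a-x_a$ lie in $[0,2J]$, and they give $\Pi$ exactly the required counts.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}

\begin{lemma}[Incentives]\label{lem:incentive}
Suppose that the profile $M$ of Proposition~\ref{prop:compile} has payoff $v$. Then it survives cost $\eta/(2Cn)$ as an NE. If the schedule is finite, it survives this cost as an SPE.
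\end{lemma}

\begin{proof}
Let $\lambda\le\eta/(2Cn)$, and let $j$ replace $M_j$ at the start. If the schedule is finite, allow the replacement to occur at any date. A replacement that never departs from the play earns $v_j$. It performs a complete copy of $Z$, so it has at least $|M_j|$ states. A replacement that departs earns at most $v_j-\eta/2$ and saves at most $\lambda|M_j|\le\eta/2$. Neither is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Lower bound.} Take $g$ and $C_1$ from Lemma~\ref{lem:counter} with $\theta=\eta/2$, and then $C$ from Proposition~\ref{prop:compile}. For an integer $L$, put $n=\lceil C_1L^{1/(N-1)}\rceil$. Let $\zeta$ be the count vector of $Z$ for this $n$. By Proposition~\ref{prop:compile}(iv), it is known before the schedule is chosen, and $|\zeta|\le Cn$. Since $N\ge3$, there is an integer $L_0=L_0(G,\eta)$ such that
\[
|\zeta|\le\eta L/2\quad\text{and}\quad L-|\zeta|\ge C_1\qquad\text{for all }L\ge L_0.
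\]
Take $L=L_0\,\ell(\alpha)$. The integers $k_a=L\alpha_a-\zeta_a$ are at least $\eta L/2$, and their sum lies between $C_1$ and $L$. Lemma~\ref{lem:counter} gives a finite schedule with these counts and at most $n$ states per machine. In the resulting play $(Z\Pi)^\infty$, each $a$ has frequency exactly $\alpha_a$. By Lemma~\ref{lem:incentive},
\[
\LSPE(v)\ge\frac{\eta}{2Cn}\ge c\,\ell(\alpha)^{-1/(N-1)}.
\]

\emph{Upper bound.} Let $M$ have payoff $v$ and survive $\lambda>0$ as an NE. Comparison with a one-state machine gives $|M_i|\le1+1/\lambda$ for each $i$. By linear independence, the play has frequencies $\alpha$. It is therefore not constant, so some machine has at least two states. Hence $\lambda\le1$ and $|M_i|\le2/\lambda$ for all $i$.

We now use the cycle argument of \citet[Lemma~1]{abreu1988structure}. Form a graph on the joint states of players $2,\dots,N$, with one edge out of each vertex for each action of player $1$, weighted by that player's payoff. The eventual play is a closed walk, so $v_1$ is an average of means of reachable simple cycles. Player $1$ can obtain each of these means with a finite machine. Since $M$ is an NE at cost zero, they all equal $v_1$.

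Let $\beta$ be the frequency vector of the action profiles along one of these cycles. Then $u_1(\beta)=u_1(\alpha)$, so $\beta=\alpha$ by linear independence. The cycle has length at least $\ell(\alpha)$ and at most the number of vertices. Thus $\ell(\alpha)\le(2/\lambda)^{N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:folk}]
Part (ii) follows from Theorem~\ref{thm:rate} with $\eta$ small. For (i), choose the labels $0$ and $1$ so that $e$ lies in the support of $\alpha$. Form a word containing each $a$ exactly $2\ell(\alpha)\alpha_a$ times. List the unison profiles first, then all copies of $e$, then the rest. Let $\Pi$ be the infinite repetition of this word. Give each player one state per position, with every unexpected profile leading to $\bot_i$. These machines are tame, and the word contains $e\,e$. They form an infinite $g$-schedule with $g=2\ell(\alpha)+1$. The play $Z\Pi$ has mean payoff $v$, so Lemma~\ref{lem:incentive} gives (i).

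Suppose that $V^*$ has nonempty interior. Rational distributions with full support are dense among all distributions. The payoffs covered by (ii) are therefore dense in the interior of $V^*$, and hence in the convex set $V^*$. Conversely, player $i$ earns at least $m_i$ with a machine that simulates the other machines and best responds in each period. So every lexicographic NE payoff lies in $V^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
A one-state machine guarantees $m_i$, so at any cost all NE payoffs lie in $V^*$. Given $\varepsilon>0$, choose a finite $\varepsilon$-dense subset of $V^*$ consisting of payoffs covered by Theorem~\ref{thm:folk}(ii). All of them are SPE payoffs once $\lambda$ is below the least of their thresholds.
\end{proof}

\subsection{Discounting}

The semi-perfect equilibria above do not depend on indifference to finitely many periods. Replace $\pi_i$ by the discounted average $(1-\delta)\sum_{t\ge1}\delta^{t-1}u_i(a^t)$, evaluated from the date of replacement.

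\begin{proposition}[Patient players]
Let $M$ be a profile constructed for the lower bound in Theorem~\ref{thm:rate}. There is $\delta_0<1$, depending on $M$, such that $M$ is an SPE for all $\delta\in(\delta_0,1)$ and all $0\le\lambda\le\eta/(4Cn)$. Its payoff tends to $v$ as $\delta\to1$.
\end{proposition}

\begin{proof}
A payoff sequence with partial sums $S_t$ has discounted average $(1-\delta)^2\sum_{t\ge1}\delta^{t-1}S_t$. The play has period $L$, so from any date it gives $j$ a discounted average within $(1-\delta)L$ of $v_j$. From the date of a first departure, $j$ obtains at most $v_j-\eta/2+(1-\delta)(C+1)$. A replacement that first departs in its $s$th period therefore loses at least
\[
\delta^{s-1}\bigl(\eta/2-(1-\delta)(L+C+1)\bigr).
\]
For $\delta$ near one, this is positive for all $s$ and at least $\eta/4$ for $s\le2L$. Any $2L$ consecutive periods contain a copy of $Z$, so a machine smaller than $M_j$ departs with $s\le2L$. It saves at most $\lambda Cn\le\eta/4$.
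\end{proof}

\section{Limitations and Future Directions}

The hypotheses cannot simply be dropped. Add to the Prisoner's Dilemma a third player with constant payoff whose action affects nobody. At positive cost this player uses one state, and the two-player restrictions remain in force. Here $V^*$ has empty interior. Some condition on the support is also needed in Theorem~\ref{thm:folk}(ii). Exact full cooperation in the public goods game is an NE payoff at small costs by part (i), but it is never an SPE payoff at positive cost, by the argument of \citet[Proposition~5]{muhammad2026}.

Several questions remain open. Our punishment lowers every player's payoff at once, so it does not apply to constant-sum games. Our equilibria impose no optimality condition off the path. The constant $c$ in Theorem~\ref{thm:rate} is very small, and we have not determined how fast the best SPE approaches efficiency as the cost vanishes. Finally, the upper bound in Theorem~\ref{thm:rate} concerns profiles that are equilibria at all costs up to $\lambda$. For a profile that is an equilibrium only at the given cost, bounding the period by $\prod_i|M_i|$ yields just $\lambda\le2\,\ell(\alpha)^{-1/N}$ under the same hypotheses. We do not know the correct exponent for such profiles.

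\end{document}
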